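# The Sum of the Mixing Coefficients Governs the Complexity of General Learning over Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from dependent data are usually derived from convexity, stability or uniform convergence. We show that none of these is needed. Consider any learning problem with a bounded loss whose averaged i.i.d. learning curve reaches accuracy $\epsilon$ at $m\ge1/\epsilon$ samples. We prove that it can be learned to accuracy $\widetilde O(\epsilon)$ from $\widetilde O(m\Gamma(\epsilon))$ samples of a $\phi$-mixing stream, where $\Gamma(\epsilon)$ is one plus the sum of the mixing coefficients that exceed $\epsilon$. Only powers of $\log(1/\epsilon)$ are hidden. In particular, summable $\phi$-mixing costs only a polylogarithmic factor. Under $\beta$-mixing the corresponding factor is the mixing time $\tau(\epsilon)$. Matching lower bounds show that both factors are optimal in the worst case, up to logarithms. The proof is information-theoretic: it gives the learner a hint about the solution and then repeatedly halves the information in that hint.

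## 1 Introduction

Most sample complexity bounds in learning theory concern independent and identically distributed (i.i.d.) data. Time series, Markov chain samplers and control systems instead produce streams in which each sample depends on its predecessors. Mixing coefficients measure how quickly this dependence fades, and a basic task is to translate them into a number of additional samples.

Ma et al. (2022) studied this task for online stochastic gradient descent (SGD) on convex problems, in the $\phi$-mixing model of Agarwal and Duchi (2013). Their bounds have a simple form. With periodic subsampling, the i.i.d. complexity $\epsilon^{-2}$ is multiplied by the mixing time $\tau(\epsilon)$. With mini-batches, it is multiplied by the smaller quantity
$$\Gamma(\epsilon)=1+\sum_{k<\tau(\epsilon)}\phi(k).$$

Their analysis relies on a regret bound for SGD. A general learning problem need not have a regret bound, and need not satisfy uniform convergence either (Shalev-Shwartz et al., 2010). The standard approach for such a problem is to subsample until the entire training set is nearly independent. Under algebraic mixing, this increases the exponent of the dimension in the sample complexity. This leads to the following question.

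- **Q:** *If all we know about a problem is its i.i.d. sample complexity, how many dependent samples does it need, and how should they be sampled?*

We answer this question up to logarithmic factors. The two multipliers that Ma et al. obtained for one algorithm turn out to be the worst-case costs of $\beta$-mixing and of $\phi$-mixing over all learning problems.

### 1.1 Our Contributions

We study the problem
$$\min_{w\in\mathcal W}\ f_\mu(w):=\mathbb E_{\xi\sim\mu}\big[F(w;\xi)\big],\tag{P}$$
where $F$ is an arbitrary bounded loss and $\mu$ is an arbitrary unknown distribution.

Our main result, Theorem 4.1, bounds the cost of $\phi$-mixing by $\Gamma(\epsilon)$ and the cost of $\beta$-mixing by $\tau(\epsilon)$, up to powers of $\log(1/\epsilon)$. These costs do not grow with the i.i.d. sample size, the dimension or the size of the domain. The sampling scheme is periodic subsampling. For $\phi$-mixing data its period is $\lceil\Gamma(\epsilon)\rceil$, which stays bounded when the coefficients are summable.

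Theorem 5.1 gives matching lower bounds for every sequence of mixing coefficients. Table 1 lists the resulting complexities.

**Table 1.** Worst-case sample complexity over all problems with i.i.d. rate at most $\sqrt{d/n}$. Here $\widetilde\Theta$ hides only powers of $\log(1/\epsilon)$ and constants depending on $\theta$.

| Mixing coefficients | Coupling (Section 3) | $\beta$-mixing (this paper) | $\phi$-mixing (this paper) |
|---|---|---|---|
| $\exp(-k^\theta)$, $\theta>0$ | $O(d\epsilon^{-2}\log^{1/\theta}(d/\epsilon))$ | $\widetilde\Theta(d\epsilon^{-2})$ | $\widetilde\Theta(d\epsilon^{-2})$ |
| $k^{-\theta}$, $\theta\ge1$ | $O(d^{1+1/\theta}\epsilon^{-2-3/\theta})$ | $\widetilde\Theta(d\epsilon^{-2-1/\theta})$ | $\widetilde\Theta(d\epsilon^{-2})$ |
| $k^{-\theta}$, $0<\theta<1$ | $O(d^{1+1/\theta}\epsilon^{-2-3/\theta})$ | $\widetilde\Theta(d\epsilon^{-2-1/\theta})$ | $\widetilde\Theta(d\epsilon^{-1-1/\theta})$ |

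These are results about sample complexity. Our learner comes from the minimax theorem, and we do not claim that it is computationally efficient.

### 1.2 Related Work

**Stochastic algorithms over dependent data.** Duchi et al. (2012), Agarwal and Duchi (2013), Ma et al. (2022) and Fort et al. (2026) analyze gradient and mirror descent methods for convex losses. Abélès et al. (2024) derive generalization bounds from online learning with delays. These results require convexity or a low-regret algorithm.

**Empirical processes under mixing.** Blocking transfers uniform convergence bounds to mixing sequences (Yu, 1994; Karandikar and Vidyasagar, 2002). Deb and Mukherjee (2024) and Brock and Nagler (2026) obtain sharper rates under complexity conditions on the class. We impose no such condition.

**General learning problems.** Shalev-Shwartz et al. (2010) characterize i.i.d. learnability by stability. Mohri and Rostamizadeh (2010) prove stability bounds for mixing data, and Gao et al. (2016) extend the characterization to $\beta$-mixing sequences. These works are the closest to ours in scope. The latter two assume that the entire future of the stream mixes. Moreover, passing through a generic stable learner loses polynomial factors in $1/\epsilon$.

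**Adaptive contamination.** A subsampled stream resembles an adaptively corrupted i.i.d. sample. Blanc et al. (2022) and Blanc and Valiant (2024) reduce adaptive to oblivious corruption at a polynomial cost in sample size. Such a cost is necessary for general statistical tasks. We avoid it by using the linearity of (P) in $\mu$ and the sequential nature of the dependence.

## 2 Formulation and Assumptions

**Assumption 2.1.** The model set $\mathcal W$ and the sample space $\mathcal Z$ are finite, and $F:\mathcal W\times\mathcal Z\to[0,1]$.

Finiteness removes measurability issues. Our theorems do not depend on $|\mathcal W|$ or $|\mathcal Z|$, and Section 4 explains how they apply to continuous problems.

Write $f^*_\mu=\min_wf_\mu(w)$. A learner is a randomized map from samples to $\mathcal W$. The i.i.d. learning curve and its average are
$$r(j)=\min_A\sup_\mu\ \mathbb E_{S\sim\mu^j}\big[f_\mu(A(S))-f_\mu^*\big],\qquad \bar r(m)=\frac1m\sum_{j=0}^{m-1}r(j).$$
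The curve is non-increasing, so $r(m)\le\bar r(m)$. Averaging changes a bound of the form $(d/j)^\alpha$ by a constant factor if $\alpha<1$, and by a logarithm if $\alpha=1$.

For $d\ge1$, let $\mathcal P_d$ be the set of problems with $r(j)\le\sqrt{d/j}$ for all $j\ge1$. Such problems have $\bar r(m)\le3\sqrt{d/m}$.

**Dependent data-generating process.** A *source* is a distribution $\mu$ together with a law for a stream $\xi_1,\xi_2,\dots$. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, with $\mathcal F_0$ trivial.

**Definition 2.2 (Mixing sources).** Let $\phi,\beta:\mathbb N\to[0,1]$ be non-increasing and tend to zero. Put
$$D_{t,k}=d_{\rm TV}\big(\mathbb P(\xi_{t+k}\in\cdot\mid\mathcal F_t),\mu\big).$$
A source is *$\phi$-mixing* if $D_{t,k}\le\phi(k)$ almost surely for all $t\ge0$ and $k\ge1$. It is *$\beta$-mixing* if $\mathbb ED_{t,k}\le\beta(k)$ for all such $t,k$.

Up to a factor of two and a shift of the time origin, the first notion is that of Ma et al. (2022). Both notions constrain only one future sample at a time. They are therefore implied by the classical conditions of the same names for stationary sequences.

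Let $\mathcal R_\phi(n)$ and $\mathcal R_\beta(n)$ be the minimax expected excess risks from $\xi_1,\dots,\xi_n$ over these two classes of sources. Define
$$\tau_\phi(\epsilon)=\min\{k\ge1:\phi(k)\le\epsilon\},\qquad \Gamma(\epsilon)=1+\sum_{k<\tau_\phi(\epsilon)}\phi(k),$$
and define $\tau_\beta$ in the same way as $\tau_\phi$.

## 3 Complexity of Learning via Coupling

We first recall the standard reduction. For a $\beta$-mixing source, the law of $(\xi_b,\xi_{2b},\dots,\xi_{mb})$ is within total variation distance $m\beta(b)$ of $\mu^m$. Running an optimal i.i.d. learner on these samples gives
$$\mathcal R_\beta(mb)\le r(m)+m\beta(b).$$
The same argument applies to $\phi$-mixing sources.

To make the last term at most $\epsilon$, one takes $b=\tau_\beta(\epsilon/m)$. This gives the coupling column of Table 1. The period grows with $m$ because an arbitrary learner may fail when even one training sample depends on the others.

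## 4 Complexity of Learning with Data Subsampling

Our main result shows that a much shorter period, independent of $m$, is enough.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let Assumption 2.1 hold, let $\epsilon\in(0,1/2]$, and let $m\ge1/\epsilon$ be an integer with $\bar r(m)\le\epsilon$. Put $\ell=\log_2(1/\epsilon)$. Then*

*(a) $\mathcal R_\phi(n)\le C\ell^3\epsilon$ whenever $n\ge C\ell^6\,m\,\Gamma(\epsilon)$;*

*(b) $\mathcal R_\beta(n)\le C\ell^3\epsilon$ whenever $n\ge C\ell^6\,m\,\tau_\beta(\epsilon)$.*

*The learner reads only $O(\ell^6m)$ samples. They are taken with period $\lceil\Gamma(\epsilon)\rceil$ in (a) and with period $\tau_\beta(\epsilon)$ in (b).*

**Corollary 4.2.** *In case (a), for any $\delta\in(0,1/2]$, excess risk $O(\ell^3\epsilon)$ is achievable with probability at least $1-\delta$ from $O\big((\ell^6m+\epsilon^{-2})\,\Gamma(\epsilon)\log(1/\delta)\big)$ samples.*

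The theorem extends to infinite problems for which $\{F(\cdot;z):z\in\mathcal Z\}$ is totally bounded in the supremum norm. Round each sample to a finite $\epsilon$-net, and then restrict $\mathcal W$ to a finite $\epsilon$-net of the resulting loss vectors. This preserves mixing and increases excess risks and learning curves by $O(\epsilon)$. The extension covers all bounded, uniformly Lipschitz losses on a compact $\mathcal W$, including nonconvex ones.

The proof is in Appendix A. It fixes a prior on sources and works with *hints*, which are models chosen with knowledge of the source. The cost of a hint is the information it carries about the source beyond the observed data. There are three steps.

- **A first hint of cost $\widetilde O(m)$.** The stream contains all but an $O(\epsilon)$ fraction of an i.i.d. sample, so a hint can point to suitable training points. The missing points are chosen adaptively, and a standard information bound would lose $\sqrt\epsilon$. We show that learnability alone reduces this loss to $O(\epsilon)$.

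- **A cheap hint changes the posterior mean of $\mu$ only slightly.** Over $n_1$ subsampled points, the stream reveals a hint of cost $K$ at an average rate of at most $K/n_1$. We deduce that, at some time, knowing the hint moves the posterior mean of $\mu$ by $\widetilde O(K/n_1)$ in relative entropy, apart from mass $\widetilde O(\epsilon)$.

- **The i.i.d. learner compresses hints.** We draw $m$ synthetic samples from the posterior mean given the hint, and run the i.i.d. learner on them. Its output is an almost equally good hint of cost $\widetilde O(mK/n_1)\le K/2$. After $O(\ell)$ rounds the hint can be discarded.

## 5 Lower Bounds on the Complexity

Individual problems may be easier than Theorem 4.1 indicates. In the worst case, neither multiplier can be improved beyond logarithms.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge C$, $\epsilon\in(0,1/16]$, and coefficients $\phi,\beta$.*

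*(a) Some problem in $\mathcal P_d$ has $\mathcal R_\phi(n)\ge\epsilon$ for all $n\le c\,d\epsilon^{-2}\,\Gamma(8\epsilon)/\log(1/\epsilon)$.*

*(b) Some problem in $\mathcal P_d$ has $\mathcal R_\beta(n)\ge\epsilon$ for all $n\le c\,d\epsilon^{-2}\,\tau_\beta(16\epsilon)$.*

*The hard sources are stationary. Those in (b) are also $\beta$-mixing in the classical sense.*

Combining this with Theorem 4.1, applied at an accuracy of order $\epsilon/\log^3(1/\epsilon)$, gives the following.

**Corollary 5.2.** *For $d\ge C$ and small $\epsilon$, the worst-case sample complexity over $\mathcal P_d$ is as follows.*

- *For geometric coefficients, it is $\widetilde\Theta(d\epsilon^{-2})$ in both models.*
- *For fast algebraic coefficients ($\theta\ge1$), it is $\widetilde\Theta(d\epsilon^{-2})$ under $\phi$-mixing and $\widetilde\Theta(d\epsilon^{-2-1/\theta})$ under $\beta$-mixing.*
- *For slow algebraic coefficients ($0<\theta<1$), it is $\widetilde\Theta(d\epsilon^{-1-1/\theta})$ under $\phi$-mixing and $\widetilde\Theta(d\epsilon^{-2-1/\theta})$ under $\beta$-mixing.*

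## 6 Conclusion

Up to logarithms, the worst-case cost of dependent data for distribution-free learning is $\Gamma(\epsilon)$ under $\phi$-mixing and $\tau_\beta(\epsilon)$ under $\beta$-mixing. Periodic subsampling attains both. We have not optimized the logarithmic factors. It remains open whether the transfer can preserve computational efficiency, and whether it extends to problems that are learnable only for a restricted family of distributions.

## References

- B. Abélès, E. Clerico, G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600, 2024.
- A. Agarwal, J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inf. Theory*, 2013.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.
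- G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
- T. Brock, T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.
- N. Deb, D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning. Preprint, 2024.
- J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- G. Fort, A. Juditsky, J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.
- W. Gao, X.-Y. Niu, Z.-H. Zhou. Learnability of non-i.i.d. *ACML*, 2016.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- R. Karandikar, M. Vidyasagar. Rates of uniform convergence of empirical means with mixing processes. *Statist. Probab. Lett.*, 2002.
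- L. Lovász, P. Winkler. Efficient stopping rules for Markov chains. *STOC*, 1995.
- S. Ma, Z. Chen, Y. Zhou, K. Ji, Y. Liang. Data sampling affects the complexity of online SGD over dependent data. arXiv:2204.00006, 2022.
- M. Mohri, A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR*, 2010.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

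## A Proof of Theorem 4.1

**Notation.** The letter $C$ denotes absolute constants, and $I$ denotes mutual information in nats. We write $\mu(g)=\sum_z\mu(z)g(z)$. We use the Donsker–Varadhan inequality $\mathbb E_pg\le{\rm KL}(p\|q)+\log\mathbb E_qe^g$.

After increasing $\epsilon$ by a factor of less than two, we may assume that $\epsilon=2^{-h}$ for an integer $h$. We may also assume that $h\ge7$, since otherwise the risk bound is trivial. Set $\Lambda=250h^2$.

Let $A_j$ be a learner attaining $r(j)$, always run with fresh randomness. By shuffling its input, we may assume that it ignores the order of its samples.

### A.1 Properties of the Subsampled Stream

**Lemma A.1.** *Let $V_1,\dots,V_L\in[0,1]$ be adapted to $(\mathcal G_i)_{i\ge0}$, and let $u\in[0,1]$ be $\mathcal G_0$-measurable. Suppose that $|\mathbb E[V_k|\mathcal G_i]-u|\le c_{k-i}$ for $i<k$, where $\sum_{k\le L}c_k\le2$. Put $T_k=\sum_{i\le k}(V_i-u)$ and $\sigma^2=10(Lu+1)$. Then*
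$$\mathbb E[T_L^2|\mathcal G_0]\le\sigma^2,\qquad \mathbb P\big(|T_L|>\sqrt{\Lambda Lu}+\Lambda\,\big|\,\mathcal G_0\big)\le\epsilon .$$

*Proof.* Expand the square and condition each cross term on its earlier index. For every $s$, this gives
$$\mathbb E[(T_L-T_s)^2|\mathcal G_s]\le5\sum_{i=s+1}^L\mathbb E\big[|V_i-u|\,\big|\,\mathcal G_s\big]\le5(2Lu+2)=\sigma^2.$$
The same bound holds at stopping times. Hence $\mathbb E[(T_{s'}-T_s)^2|\mathcal G_s]\le4\sigma^2$ for stopping times $s\le s'\le L$.

We now use the John–Nirenberg argument. Let $s_0=0$, and let $s_{j+1}$ be the first $i\in(s_j,L]$ with $|T_i-T_{s_j}|\ge4\sigma$, if one exists. By Chebyshev's inequality, each of these times exists with conditional probability at most $1/4$. So $s_h$ exists with probability at most $4^{-h}\le\epsilon$. If it does not exist, then $|T_L|\le h(4\sigma+1)\le5h\sigma\le\sqrt{\Lambda Lu}+\Lambda$. ∎

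Let $\widehat P_{t,L}$ be the empirical distribution of $\xi_{t+1},\dots,\xi_{t+L}$. For $B\subseteq\mathcal Z$, put
$$\mathcal E_{t,L}(B)=\Big(|\widehat P_{t,L}(B)-\mu(B)|-\sqrt{\Lambda\mu(B)/L}-\Lambda/L\Big)_+ .$$

**Definition A.2.** A source is *regular* if the following hold, where (R1) and (R2) are required for all $t\ge0$ and all $\mathcal F_t$-measurable sets $B$.

- **(R1)** $\mathbb E\,\mathcal E_{t,L}(B)\le2\epsilon$ for all $L\le1/\epsilon$.
- **(R2)** $|\mathbb E[\widehat P_{t,1/\epsilon}(B)-\mu(B)]|\le2\epsilon$.
- **(R3)** For each $N\ge1/\epsilon$, the first $130hN$ samples can be coupled with i.i.d. $X_1,\dots,X_N\sim\mu$ so that the expected number of $X_i$ not appearing among those samples is at most $33\epsilon N$.

**Lemma A.3.** *Subsampling a $\phi$-mixing source with period $b\ge\Gamma(\epsilon)$, or a $\beta$-mixing source with period $b\ge\tau_\beta(\epsilon)$, gives a regular source.*

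*Proof.* We write $\xi_t$ for the subsampled stream and $\mathcal F_t$ for its filtration. Passing to this smaller filtration preserves the mixing bounds, by convexity of total variation.

**The $\beta$-mixing case.** Successive maximal couplings give variables $X_t\sim\mu$ with $\mathbb P(X_t\ne\xi_t)\le\epsilon$, where $X_t$ is independent of $(\xi_s,X_s)_{s<t}$. This proves (R2) and (R3). For (R1), apply Lemma A.1 to $1_B(X_{t+k})$ with $c_k=0$, and add the expected fraction of mismatches.

**The $\phi$-mixing case.** The subsampled stream has coefficients $c_k=\phi(kb)$. By monotonicity, for $L\le1/\epsilon$,
$$\sum_{k\le L}c_k\le\frac1b\sum_{i\le Lb}\phi(i)\le\frac{\Gamma(\epsilon)+\epsilon Lb}{b}\le2.\tag{1}$$
This gives (R2), and Lemma A.1 gives (R1).

For (R3) we use a variant of the filling rule (see Lovász and Winkler, 1995). Enlarge the filtration by independent randomness at each time. The mixing bounds remain valid, also at bounded stopping times.

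We produce one output in stages $j=0,\dots,h-6$. Stage $j$ starts with a target distribution $\rho\le2^j\mu$ determined by the past. Initially $\rho=\mu$. All probabilities within a stage are conditional on its past.

Read the next $L=64\cdot2^j$ samples. Mark each of them independently, marking a value $z$ with probability $2^{-j}\rho(z)/\mu(z)$, or zero if $\mu(z)=0$. Let $M_z$ count the marked samples equal to $z$, and let $M=\sum_zM_z$. By (1), and by Lemma A.1 with $u=2^{-j}$,
$$\sum_z|\mathbb EM_z-64\rho(z)|\le4,\qquad\mathbb E(M-64)^2\le650.$$
Select a uniformly random marked sample, if there is one. Its sub-probability law $q(z)=\mathbb E[M_z/M;\,M\ge1]$ satisfies
$$\|q-\rho\|_1\le\mathbb E|1-M/64|+4/64<1/2.$$
So there is a measure $p\le\min(q,\rho)$ of mass exactly $1/2$. Output the selected value $z$ with probability $p(z)/q(z)$. If nothing is output, pass to the next stage with target $\rho'=2(\rho-p)\le2^{j+1}\mu$. If the last stage fails, draw the output from the remaining target using external randomness.

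Since $p+\rho'/2=\rho$, backward induction shows that the output has conditional law $\mu$. Repeating the procedure therefore gives i.i.d. outputs $X_i$. Each is drawn externally with probability $32\epsilon$.

The time $T$ spent on one output is at most $2/\epsilon$ and has conditional mean at most $64h$. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{\epsilon T/2}$ is at most $e^{64h\epsilon}$. Thus $N$ outputs take more than $130hN$ samples with probability at most $e^{-h\epsilon N}\le\epsilon$. This proves (R3). ∎

### A.2 Key Lemmas for the First Hint

In this subsection $\mu$ is fixed. We write $f^*=f^*_\mu$ and $g_w(z)=f_\mu(w)-F(w;z)$. The first lemma is a standard Bernstein form of the information bounds of Russo and Zou (2016) and Xu and Raginsky (2017).

**Lemma A.4.** *Let $X\sim\mu^n$ have empirical distribution $\widehat P$. Let $\psi$ be a random function with $\mu(\psi)=0$, $|\psi|\le2$, $\mathbb E\mu(\psi^2)\le v$ and $I(\psi;X)\le K$. Then*
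$$\mathbb E\widehat P(\psi)\le2\sqrt{vK/n}+4K/n.$$

*Proof.* For $0<s\le1/2$ we have $\mu(e^{s\psi})\le e^{s^2\mu(\psi^2)}$. Applying Donsker–Varadhan to $sn\widehat P(\psi)-s^2n\mu(\psi^2)$ gives $\mathbb E\widehat P(\psi)\le K/(sn)+sv$. Optimize over $s$. ∎

The next lemma shows that learnability limits how far the minimum empirical risk can fall below $f^*$. The idea of running the learner on the empirical distribution is from Shalev-Shwartz et al. (2010). For i.i.d. $X_i\sim\mu$, define
$$\Delta_k=\mathbb E\max_w\sum_{i\le k}\big(f^*-F(w;X_i)\big),\qquad\Delta^*_k=\max_{0\le j\le k}\Delta_j.$$

**Lemma A.5.** $\Delta^*_{2m}\le14m\epsilon$.

*Proof.* Let $j=\lfloor k/2\rfloor$. Draw $j$ independent uniform indices from $[k]$, and let $W$ be the output of $A_j$ on the corresponding points. The guarantee of $A_j$ for the empirical distribution gives
$$\mathbb E\sum_{i\le k}\big(f^*-F(W;X_i)\big)\ge\Delta_k-k\,r(j).$$
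Condition on the indices. Points that were not drawn are independent of $W$, so they contribute at most zero in expectation. The others contribute at most $\Delta_j^*$. Hence $\Delta_k\le k\,r(j)+\Delta^*_j$, and for $a\ge0$,
$$\Delta^*_{2^{a+1}-1}\le\Delta^*_{2^a-1}+2^{a+1}r(\lfloor2^{a-1}\rfloor).$$
The increments for $a=0,1$ total at most $6$. For $a\ge2$ the increment is at most $8\sum_{2^{a-2}\le i<2^{a-1}}r(i)$. Summing over all $a$ with $2^a\le2m$ gives $\Delta^*_{2m}\le6+8m\bar r(m)\le14m\epsilon$. ∎

This yields a generalization bound that is linear in the information. Its proof combines chaining of mutual information (Asadi et al., 2018) with a tilting construction in the spirit of stochastic localization (Eldan, 2013).

**Lemma A.6.** *Let $n\ge(72h)^2m$, and let $X\sim\mu^n$ have empirical distribution $\widehat P$. Let $W$ be a random model with $I(W;X)\le K$, and put $G=\mathbb Ef_\mu(W)-f^*+14\epsilon$. Then*
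$$\mathbb E\widehat P(g_W)\le G/4+20K/n.$$

*Proof.* Fix $\lambda\in(0,1/2]$. Generate $Z_1,\dots,Z_m$ from $W$, with fresh randomness, according to
$$\mathbb P(Z_i=z\mid W,Z_{<i})=\mu(z)\big(1+\lambda(g_W-\bar g_{i-1})(z)\big),\qquad\bar g_i=\mathbb E[g_W\mid Z_{\le i}].$$
This is a probability distribution because $g_W-\bar g_{i-1}$ is centered under $\mu$ and bounded by $2$. Averaging over $W$ given $Z_{<i}$ shows that $Z\sim\mu^m$.

Let $v_i=\mathbb E\mu\big((g_W-\bar g_i)^2\big)$, which is non-increasing in $i$. Then $\mathbb Eg_W(Z_i)=\lambda v_{i-1}$. Since $Z$ is i.i.d., Lemma A.5 gives
$$\lambda\sum_{i<m}v_i=\mathbb E\sum_{i\le m}g_W(Z_i)\le m\big(\mathbb Ef_\mu(W)-f^*\big)+\Delta_m\le mG.$$
Using the chain rule and ${\rm KL}\le\chi^2$, we conclude that
$$v_m\le G/\lambda,\qquad I(W;Z)\le\lambda^2\sum_{i<m}v_i\le\lambda mG.$$

Carry out this construction for $\lambda=2^{-j}$, $j=1,\dots,h$, independently given $W$. Denote the resulting functions $\bar g_m$ by $g^{(j)}$, and write
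$$g_W=(g_W-g^{(1)})+\sum_{j=1}^{h-1}(g^{(j)}-g^{(j+1)})+g^{(h)}.$$
We apply Lemma A.4 to each term. Information is bounded by data processing, and by subadditivity over conditionally independent observations of $W$.

- The first term has variance at most $2G$ and information at most $K$. It contributes at most $2\sqrt{2GK/n}+4K/n\le G/8+20K/n$.
- The $j$-th middle term has variance at most $6\cdot2^jG$ and information at most $\frac32 2^{-j}mG$. It contributes at most $9G\sqrt{m/n}$.
- The last term has variance at most $1$ and information at most $\epsilon mG$. As $\epsilon\le G$, it also contributes at most $9G\sqrt{m/n}$.

The claim follows from $9h\sqrt{m/n}\le1/8$. ∎

**Lemma A.7.** *There is $n_0\le Ch^3m$ with the following property. For every regular source, one can generate from $\xi_1,\dots,\xi_{n_0}$ and independent randomness either a multiset of $m$ positions in $[n_0]$ or a failure symbol, such that*
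$$\mathbb Ef_\mu(W)-f^*\le C\epsilon.$$
*Here $W$ is the output of $A_m$ on the samples at those positions, or a fixed model in case of failure. The rule generating the positions may depend on the source.*

*Proof.* Put $n=(72h)^2m$, $N=n+2m$ and $n_0=130hN$. Generate $X_1,\dots,X_N$ from their conditional law given $\xi_{\le n_0}$ under the coupling in (R3). Let $\mathcal M$ be the set of indices $i$ for which $X_i$ does not appear among $\xi_{\le n_0}$.

Draw independent uniform indices $i_1,\dots,i_{2m}\in[N]$. Select the first $m$ of them that lie outside $\mathcal M$, and return positions at which their values appear in the stream. If there are fewer than $m$, declare failure. By Markov's inequality, failure has probability at most $66\epsilon$.

Had we continued drawing indices until success, the selected points would be i.i.d. from the empirical distribution of $(X_i)_{i\notin\mathcal M}$. That distribution is within $|\mathcal M|/N$ in total variation of the empirical distribution of all $N$ points. Comparing with a minimizer of $f_\mu$, we obtain
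$$\mathbb E\sum_{i\le N}\big(F(W;X_i)-f^*\big)\le N\big(r(m)+2\cdot33\epsilon+66\epsilon\big)\le133\epsilon N.$$

Let $S$ be a set of exactly $2m$ indices that contains $i_1,\dots,i_{2m}$ and is determined by them. Let $O=[N]\setminus S$. Since $S$ is independent of $X$, Lemma A.5 gives
$$\mathbb E\sum_{i\in O}\big(F(W;X_i)-f^*\big)\le133\epsilon N+14m\epsilon\le C\epsilon n.\tag{2}$$

The vector $X_O$ has law $\mu^n$. It is independent of the triple consisting of the drawn indices, $X_S$ and the randomness of $A_m$. The model $W$ is a function of this triple and the $2m$ bits $1\{i_j\in\mathcal M\}$. Each bit equals one with probability at most $33\epsilon<1/2$. So $I(W;X_O)$ is at most the total entropy of these bits, which is at most $Cmh\epsilon$.

Write $e=\mathbb Ef_\mu(W)-f^*$. By (2) and Lemma A.6,
$$e\le\frac1n\mathbb E\sum_{i\in O}g_W(X_i)+C\epsilon\le\frac{e+14\epsilon}4+C\epsilon .$$
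Rearranging proves the lemma. ∎

### A.3 Key Lemmas for Compressing a Hint

Now draw a source $\omega$ from a finitely supported prior on regular sources, so that $\mu$ is random. A *hint at time $t$* is a $\mathcal W$-valued function $J$ of $\omega$, $\xi_{\le t}$, and randomness independent of the source and the stream. It remains a hint at all later times. Its *cost* at time $t$ is $I(J;\omega|\mathcal F_t)$.

Conditioning on $\omega$ and the extra randomness shows that (R1) and (R2) hold for all sets determined by $(\mathcal F_t,J)$.

Fix $t$ and a hint $J$ at time $t$. Put $\mathcal L=\{1,2,4,\dots,2^h\}$ and
$$\bar\mu=\mathbb E[\mu|\mathcal F_t],\qquad\mu_J=\mathbb E[\mu|\mathcal F_t,J],\qquad I_L=I(J;\xi_{t+1},\dots,\xi_{t+L}\mid\mathcal F_t).$$
Let $\iota$ be any number with
$$\iota\ge\max\Big\{\epsilon^2,\ \sum_{L\in\mathcal L}I_L/L\Big\},$$
and set $\kappa=72\Lambda h\iota$.

Let $J'$ be drawn with fresh randomness from the conditional law of $J$ given $\mathcal F_t$. It is also a hint at time $t$. If $p_L$ and $q_L$ are the laws of $(\xi_{\le t+L},J)$ and $(\xi_{\le t+L},J')$, then ${\rm KL}(p_L\|q_L)=I_L$.

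**Lemma A.8.** *For every set $B=B(\xi_{\le t},J)$,*
$$\big|\mathbb E(\mu_J-\bar\mu)(B)\big|\le\sqrt{\kappa\,\mathbb E(\mu_J+\bar\mu)(B)}+3\Lambda\epsilon.$$

*Proof.* Put $u=\mu(B)$, $\mathcal E_L=\mathcal E_{t,L}(B)$ and $Y_L=(\widehat P_{t,L}(B)-\Lambda/L)_+$. Primes denote the same quantities with $J'$ in place of $J$. Then $\mathbb Eu=\mathbb E\mu_J(B)$ and $\mathbb Eu'=\mathbb E\bar\mu(B)$.

By the definition of $\mathcal E_L$,
$$Y_L-u\le\sqrt{\Lambda u/L}+\mathcal E_L,\qquad u-Y_L\le\sqrt{\Lambda u/L}+\min\{u,2\Lambda/L\}+\mathcal E_L.$$
Thus $|Y_L-u|\le(1+\sqrt2)\sqrt{\Lambda u/L}+\mathcal E_L$.

We telescope over window lengths, as in multilevel Monte Carlo (Giles, 2008). For $L\in\mathcal L\setminus\{1\}$, the increment $H_L=Y_L-Y_{L/2}$ is a function of $(\xi_{\le t+L},J)$, and
$$|H_L|\le6\sqrt{\Lambda u/L}+\mathcal E_L+\mathcal E_{L/2}.\tag{3}$$
The same holds with primes. Writing $p=p_L$ and $q=q_L$, we have
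$$|\mathbb EH_L-\mathbb EH_L'|\le\mathbb E\big[(1-q/p)_+|H_L|\big]+\mathbb E\big[(1-p/q)_+|H'_L|\big],$$
where the ratios are evaluated at $(\xi_{\le t+L},J)$ and $(\xi_{\le t+L},J')$ respectively.

Taylor's theorem for $x\log x$ gives $\sum(p-q)^2/\max(p,q)\le2\,{\rm KL}(p\|q)$. Hence (3), Cauchy–Schwarz and (R1) give
$$|\mathbb EH_L-\mathbb EH'_L|\le\sqrt{72\Lambda\,\mathbb E(u+u')\,I_L/L}+8\epsilon.$$
Sum over the $h$ increments, using $Y_1=0$ and Cauchy–Schwarz. This bounds $|\mathbb EY_{1/\epsilon}-\mathbb EY'_{1/\epsilon}|$ by $\sqrt{\kappa\,\mathbb E(u+u')}+8h\epsilon$.

Finally, (R2) gives $|\mathbb EY_{1/\epsilon}-\mathbb Eu|\le(\Lambda+2)\epsilon$, and likewise with primes. The additive errors total at most $3\Lambda\epsilon$. ∎

**Lemma A.9.** *There is a distribution $\nu$, determined by $(\mathcal F_t,J)$, such that*
$$\mathbb E\,d_{\rm TV}(\nu,\mu_J)\le Ch^2\epsilon,\qquad\mathbb E\,{\rm KL}(\nu\|\bar\mu)\le Ch^4\iota.$$

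*Proof.* Almost surely $\mu_J\ll\bar\mu$. Let $x(z)=\mu_J(z)/\bar\mu(z)$, with $x(z)=1$ if $\bar\mu(z)=0$. Put $y=\log x$ where $x\ge1$, and $y=1-x$ where $x<1$. From $\log x\le x-1$ we get
$$x\log x-x+1\le|x-1|\,y.\tag{4}$$
For $s\ge0$ define
$$Q(s)=\mathbb E\sum_{z:\,y(z)>s}|\mu_J(z)-\bar\mu(z)|.$$
This function is non-increasing, right-continuous, at most $2$, and eventually zero.

**Moderate ratios.** Let $s>0$. On $\{y>s\}$ we have $\mu_J+\bar\mu\le(1+2/s)|\mu_J-\bar\mu|$. Apply Lemma A.8 separately to $\{y>s,\,x>1\}$ and $\{y>s,\,x<1\}$, and use $\sqrt{ab}\le(a+b)/2$. This gives
$$Q(s)\le2\kappa(1+2/s)+12\Lambda\epsilon.\tag{5}$$

**Large ratios.** Let $s\ge1$ and $B=\{y>s\}=\{\log x>s\}$. Put $u=\mu(B)$ and $M_L=\max_{i\le L}\log x(\xi_{t+i})$.

Suppose that $u\ge16\Lambda\epsilon$, and take the smallest $L\in\mathcal L$ with $u\ge16\Lambda/L$. Then $u<32\Lambda/L$. If moreover $M_L\le s$, then $\widehat P_{t,L}(B)=0$, and so $\mathcal E_{t,L}(B)\ge u/2$. In every case, therefore,
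$$u\le16\Lambda\epsilon+\sum_{L\in\mathcal L}\Big(\frac{32\Lambda}L1\{M_L>s\}+2\mathcal E_{t,L}(B)\Big).$$
Since $Q(s)\le\mathbb Eu$, (R1) yields
$$Q(s)\le\sum_{L\in\mathcal L}\frac{32\Lambda}L\,\mathbb P(M_L>s)+17\Lambda\epsilon.\tag{6}$$

For each $z$ we have $\mathbb E[x(z)|\mathcal F_t]=1$. Under $q_L$ the hint is independent of the window given $\mathcal F_t$, so $\mathbb E_{q_L}e^{M_L}\le L$. Donsker–Varadhan then gives
$$\int_{2h}^\infty\mathbb P(M_L>s)\,ds=\mathbb E(M_L-2h)_+\le I_L+\log(1+Le^{-2h})\le I_L+L\epsilon^2.\tag{7}$$

**Truncation.** Use $Q\le2$ on $[0,\epsilon^2]$, the bound (5) on $(\epsilon^2,2h]$, and (6)–(7) on $(2h,\infty)$. Together they give $Q\le Q_0+17\Lambda\epsilon$ for a function $Q_0\ge0$ with
$$\int_0^\infty Q_0\le2\epsilon^2+Ch\kappa+32\Lambda\big(\iota+(h+1)\epsilon^2\big)\le Ch^4\iota.$$
Let $s_*$ be the smallest $s\ge0$ with $Q(s)\le34\Lambda\epsilon$. Then $Q\le2Q_0$ on $[0,s_*)$.

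Define a measure $\nu_0$ equal to $\mu_J$ on $\{y\le s_*\}$ and to $\bar\mu$ elsewhere. Then $\mathbb E\|\nu_0-\mu_J\|_1=Q(s_*)\le34\Lambda\epsilon$. Put $\Psi=\sum_z\big(\nu_0\log(\nu_0/\bar\mu)-\nu_0+\bar\mu\big)\ge0$. By (4),
$$\mathbb E\Psi\le\mathbb E\sum_{z:\,y(z)\le s_*}|\mu_J(z)-\bar\mu(z)|\,y(z)\le\int_0^{s_*}Q\le Ch^4\iota.$$

Let $a$ be the mass of $\nu_0$. If $a\ge1/2$, set $\nu=\nu_0/a$. In this case
$$\Psi=a\,{\rm KL}(\nu\|\bar\mu)+a\log a-a+1\ge\tfrac12{\rm KL}(\nu\|\bar\mu).$$
If $a<1/2$, set $\nu=\bar\mu$. Since $|a-1|\le\|\nu_0-\mu_J\|_1$, both cases give $d_{\rm TV}(\nu,\mu_J)\le2\|\nu_0-\mu_J\|_1$. ∎

### A.4 Proof of the Main Result

By Lemma A.3, it suffices to find a learner that uses $O(h^6m)$ samples and has excess risk $O(h^3\epsilon)$ on all regular sources.

Learners with a fixed sample size form a compact convex set, and the excess risk on each source is affine in the learner. By the minimax theorem (Sion, 1958), the minimax risk equals the supremum of the Bayes risks over finitely supported priors. Fix such a prior. For a hint $J$, write $e(J)=\mathbb E[f_\mu(J)-f^*_\mu]$.

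**The first hint.** Lemma A.7 gives a hint $J_0$ at time $n_0$ with $e(J_0)\le C\epsilon$. Given $\mathcal F_{n_0}$, it depends on $\omega$ only through a multiset of positions or a failure symbol. There are at most $2^{n_0+m}$ possibilities, so its cost is at most $K_0:=n_0+m\le Ch^3m$.

**Choosing a time.** Let $n_1=C_1h^5m$ for a sufficiently large absolute integer $C_1$. Suppose that $J$ is a hint at time $t_0$ with cost at most $K$. Given $(\omega,\mathcal F_{t_0})$, it is independent of the later samples. As in Yang and Barron (1999), we apply the chain rule, which gives
$$\sum_{t\ge t_0}I(J;\xi_{t+1}|\mathcal F_t)\le K.$$
Each sample lies in at most $L$ windows of length $L$. Hence some deterministic $t\in[t_0,t_0+n_1)$ satisfies
$$\sum_{L\in\mathcal L}I_L/L\le(h+1)K/n_1.$$
We work at this time $t$ and distinguish two cases.

**Case 1: $(h+1)K/n_1>\epsilon^2$.** Take $\nu$ from Lemma A.9 with $\iota=(h+1)K/n_1$. Draw $S\sim\nu^m$ with fresh randomness and put $J^+=A_m(S)$. This is a hint at time $t$.

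Given $\mathcal F_t$, the variables $\omega\to J\to S\to J^+$ form a Markov chain. Therefore
$$I(J^+;\omega|\mathcal F_t)\le I(S;J|\mathcal F_t)\le m\,\mathbb E\,{\rm KL}(\nu\|\bar\mu)\le\frac{Ch^4(h+1)mK}{n_1}\le\frac K2 .$$
Write $\eta=\mathbb E\,d_{\rm TV}(\nu,\mu_J)$. The same Markov property and the linearity of the risk in $\mu$ give
$$\mathbb Ef_\mu(J^+)=\mathbb Ef_{\mu_J}(J^+)\le\mathbb Ef_\nu(J^+)+\eta\le\mathbb Ef_\nu(J)+\epsilon+\eta\le\mathbb Ef_\mu(J)+\epsilon+2\eta .$$
The second inequality is the guarantee of $A_m$ for the distribution $\nu$. So $e(J^+)\le e(J)+Ch^2\epsilon$. We repeat the argument with $(J^+,t,K/2)$ in place of $(J,t_0,K)$.

**Case 2: $(h+1)K/n_1\le\epsilon^2$.** Apply Lemma A.8 with $\iota=\epsilon^2$ and $B=\{\mu_J>\bar\mu\}$. It gives $\mathbb E\,d_{\rm TV}(\mu_J,\bar\mu)\le Ch^2\epsilon$. Let $\widehat w$ minimize $f_{\bar\mu}$. This model depends only on the prior and $\xi_{\le t}$, and
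$$\mathbb Ef_\mu(\widehat w)=\mathbb Ef_{\bar\mu}(\widehat w)\le\mathbb Ef_{\bar\mu}(J)\le\mathbb Ef_{\mu_J}(J)+Ch^2\epsilon=\mathbb Ef_\mu(J)+Ch^2\epsilon.$$

Starting from $K_0$, Case 2 is reached after $O(h)$ rounds. Each round uses at most $n_1$ samples and adds $O(h^2\epsilon)$ to the excess risk. The Bayes risk from $O(h^6m)$ samples is therefore $O(h^3\epsilon)$, uniformly over priors. ∎

## B Proof of Corollary 4.2

Conditionally on any past, the rest of a $\phi$-mixing stream is $\phi$-mixing with the same $\mu$. Run the learner of Theorem 4.1 on $q=\lceil\log_2(2/\delta)\rceil$ consecutive segments. By the conditional Markov inequality, some output has excess risk at most $2C\ell^3\epsilon$ with probability at least $1-\delta/2$.

We validate the $q$ outputs on further subsampled data, again taking $\epsilon=2^{-h}$. Fix an output $w$. By (1) and Lemma A.1, the sum of $F(w;\xi)-f_\mu(w)$ over a window of $1/\epsilon$ samples has conditional mean at most $2$ in absolute value. Its conditional second moment is at most $20/\epsilon$.

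Over $1/\epsilon$ consecutive windows, the error of the sample average is thus a drift of size at most $2\epsilon$ plus a martingale term with second moment at most $20\epsilon^2$. So the error is at most $11\epsilon$ with conditional probability at least $3/4$. By Azuma's inequality, the median of $O(\log(q/\delta))$ consecutive such averages has this accuracy with probability at least $1-\delta/(2q)$. Return the output with the smallest median. ∎

## C Proof of Theorem 5.1

**The problem.** Fix $u\in[8\epsilon,1]$ and an integer $D\ge1$. Let $\mathcal Z=\{0\}\cup([D]\times\{\pm1\})$ and $\mathcal W=\{\pm1\}^D\cup\{\bot\}$. For $w\in\{\pm1\}^D$, set
$$F(w;0)=0,\qquad F(w;(i,y))=1\{w_i\ne y\},\qquad F(\bot;\cdot)\equiv u.$$

We claim that $r(j)\le C_2\sqrt{uD/j}$ for an absolute constant $C_2$. If $D/j\ge u$, it suffices to output $\bot$. Otherwise let $W$ minimize the empirical risk, and let $e$ be its expected excess risk. We have $e\le\mathbb E\widehat P(g_W)$, $\mathbb E\mu(g_W^2)\le\mathbb Ef_\mu(W)\le u+e$, and $\log|\mathcal W|\le2D$. Lemma A.4 gives
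$$e\le2\sqrt{2D(u+e)/j}+8D/j,$$
which proves the claim.

Take $D=\lfloor d/(C_2^2u)\rfloor$. The problem then belongs to $\mathcal P_d$. For $d$ larger than an absolute constant, $D\ge6$ and $uD\ge d/(2C_2^2)$.

**The distributions.** Put $\gamma=4\epsilon/u\le1/2$. For $\sigma\in\{\pm1\}^D$, define
$$\nu_\sigma(i,y)=\frac{1+\gamma\sigma_iy}{2D},\qquad\mu_\sigma=(1-u)\delta_0+u\nu_\sigma.$$
Under $\mu_\sigma$, the model $\bot$ is no better than any other, so we may assume that the learner avoids it. The excess risk of $w$ is $u\gamma$ times the fraction of coordinates where $w\ne\sigma$. If $\sigma$ and $\sigma'$ differ in one coordinate, then ${\rm KL}(\nu_\sigma\|\nu_{\sigma'})\le3\gamma^2/D$.

Suppose that the laws of the observed data have relative entropy at most $1/2$ for all such pairs. By Pinsker's inequality, under a uniform $\sigma$ each coordinate is then guessed wrongly with probability at least $1/4$. The expected excess risk is at least $u\gamma/4=\epsilon$. It remains to construct sources with this property.

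**Part (a).** Let $\tau=\tau_\phi(u)$. Divide time into blocks of length $\tau$ with a uniformly random offset, and give each block an independent draw from $\nu_\sigma$. At each time, independently emit the current block's draw with probability $u$, and emit $0$ otherwise.

This source is stationary with marginal $\mu_\sigma$. It has $D_{t,k}\le u<\phi(k)$ for $k<\tau$, and $D_{t,k}=0$ for $k\ge\tau$. So it is $\phi$-mixing.

The first $n$ samples involve at most $n/\tau+2$ draws. Since $D/\gamma^2\ge24$, the relative entropy is at most $1/2$ whenever $n\le\tau D/(12\gamma^2)$. This threshold is at least $c\,d\epsilon^{-2}\,u\tau_\phi(u)$.

Grouping the terms of $\Gamma(8\epsilon)$ by the dyadic size of $\phi(k)$ gives
$$\Gamma(8\epsilon)\le1+\sum_{j\ge0:\ 2^{j+3}\epsilon<1}2^{j+4}\epsilon\,\tau_\phi(2^{j+3}\epsilon).$$
As $\tau_\phi(1)=1$, some $u\in[8\epsilon,1]$ satisfies $u\tau_\phi(u)\ge c\,\Gamma(8\epsilon)/\log(1/\epsilon)$. This proves (a).

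**Part (b).** Let $u=8\epsilon\le1/2$ and $\tau=\tau_\beta(2u)$. Choose $p$ with $(1-p)^\tau=1-u$, so that $p\le2u/\tau$. At each integer time, independently create an event with probability $p$ and label it with a draw from $\nu_\sigma$. Let $\xi_t$ be the label of the latest event in $(t-\tau,t]$, or $0$ if there is none.

This source is stationary with marginal $\mu_\sigma$. Its past and future are independent at lags $k\ge\tau$.

For smaller lags, resample all events up to time $t$. This gives a copy of the entire future that is independent of the past. The copy agrees with the true future unless one of the two versions has an event in $(t-\tau,t]$, which has probability at most $2u$. Thus the classical $\beta$-mixing coefficient, which dominates $\mathbb ED_{t,k}$, is at most $2u<\beta(k)$ for $k<\tau$.

The first $n$ samples are determined by the events at no more than $n+\tau$ times. Their relative entropy is therefore at most $(n+\tau)\,6u\gamma^2/(\tau D)$. This is at most $1/2$ whenever $n\le\tau D/(24u\gamma^2)$, and that threshold is at least $c\,d\epsilon^{-2}\tau_\beta(16\epsilon)$. ∎
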